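# Which flat minima generalize? A spectral classification for low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flatness of a minimizer is variously measured by the log-determinant, the trace, the Frobenius norm or the largest eigenvalue of the Hessian. In overparameterized low-rank matrix recovery, minimizing the trace is known to recover the ground truth. We determine what the other measures do. Our starting point is a sharp lower bound on the Hessian spectrum of every interpolating solution: the outliers reflect the singular values of the fitted matrix, and the bulk reflects the test error. We deduce that *every* concave spectral measure, including the log-determinant, gives exact recovery at the optimal sample size in matrix sensing, bilinear sensing and quadratic networks. For Schatten $p$-norms and Gaussian sensing, there is a phase transition at the Frobenius norm. Flat solutions converge to the ground truth if $p<2$, to *one third* of it if $p=2$, and to zero if $2<p<\infty$. Finally, we give one criterion for success or failure that covers every unitarily invariant norm and every depth. Beyond depth two, the trace is the only Schatten norm whose sample complexity is linear in the dimension.

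## 1 Introduction

An overparameterized model fits its training data in many ways, and a long-standing hypothesis holds that the flat fits are the ones that generalize. The hypothesis has several versions, because different arguments lead to different functions of the Hessian:

- Description length and Bayesian arguments lead to the **log-determinant** [9, 11] and the related **soft rank** [16].
- Stochastic gradient descent with label noise decreases the **trace** [10].
- Stability of stochastic and full-batch gradient descent constrains the **Frobenius norm** and the **largest eigenvalue**, respectively [21, 22].

Ding, Drusvyatskiy, Fazel and Harchaoui [6] proved that minimizers of the trace exactly recover a low-rank ground truth, and they left the other measures aside. Later work obtained approximate recovery for deep factorizations [7], generalization bounds for homogeneous networks [18], and recovery by label noise dynamics [17]. All of these results concern the trace, which is linear in the Hessian and reduces to a penalty on the weights.

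Less is known about nonlinear measures. Wu and Su [21] compare three of them with parameter norms in diagonal and shallow ReLU networks. The largest eigenvalue has also been studied for fully observed linear networks [12] and for diagonal networks [13]. This leaves the following question open for low-rank recovery.

> *Which measures of flatness select solutions that generalize?*

Hessians of trained networks typically show a bulk of small eigenvalues and a few large outliers [15]. A similar decomposition of the *weight* spectrum has been related to test error [3], and the link between flatness and test error has been examined by replica methods in committee machines [1]. Flatness measures differ mainly in how they weigh outliers against the bulk, which suggests a second question.

> *Which part of the Hessian spectrum carries the test error?*

### 1.1 Problem setting: spectral measures of flatness

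Let $M\in\mathbb R^{d\times d}$ have rank $r\ge1$ and compact singular value decomposition $M=U\Sigma V^\top$. We observe $b=\mathcal A(M)$, where $\mathcal A(Z)=m^{-1/2}(\langle A_i,Z\rangle)_{i=1}^m$, and consider
$$\min_{L,R\in\mathbb R^{d\times k}}\ f(L,R)=\tfrac12\|\mathcal A(LR^\top)-b\|_2^2,\qquad k\ge r .$$
We call $k$ the width. Let $\mathcal S$ be the set of interpolators, that is, pairs with $f(L,R)=0$. For such a pair we write $X=LR^\top$ and $H=\nabla^2f(L,R)$. Given a function $\Phi$ of the eigenvalues of $H$, an interpolator is **$\Phi$-flat** if it minimizes $\Phi$ over $\mathcal S$.

In the *Gaussian ensemble*, the $A_i$ have independent standard normal entries. In the *bilinear ensemble*, each $A_i$ is the outer product of two independent standard normal vectors. In both cases the test error is $\|X-M\|_F^2$.

### 1.2 Main results and outline of the paper

After preliminaries in Section 2, we answer the second question in Section 3.

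**Theorem 1.1 (Outliers and bulk, informal).** *For either ensemble with $m\gtrsim rd$, with high probability every interpolator of every width satisfies*
$$\lambda_i(H)\ \gtrsim\ \sigma_{\lceil 2i/d\rceil}(X)+\sqrt{d/m}\,\|X-M\|_F\qquad\text{for all } i\le cm. \tag{1}$$
*For the Gaussian ensemble this profile is attained, up to constant factors in the values and the indices.*

Thus a single bulk eigenvalue certifies the test error of any interpolator, flat or not. The bound also describes a tradeoff. Learning $M$ creates about $rd$ large eigenvalues, while memorizing the data creates about $m$ small ones. Section 4 shows that concave measures always prefer learning.

**Theorem 1.2 (Concave measures, informal).** *Suppose $m\gtrsim rd$ in matrix sensing, bilinear sensing, or a network with quadratic activations. With high probability, simultaneously for all increasing concave $\varphi$ with $\varphi(0)=0$, every interpolator minimizing $\operatorname{tr}\varphi(H)$ recovers $M$ exactly.*

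The case $\varphi(x)=x$ is the result of [6] for these models. The case $\varphi(x)=\log(1+x/\varepsilon)$ is flatness in the original sense of volume, for which no recovery guarantee appears to have been known.

Section 5 turns to $\operatorname{tr}H^p$. For fixed $M$, the profile (1) suggests that learning costs $d$ and memorizing costs $m(d/m)^{p/2}$. These agree exactly when $p=2$.

**Theorem 1.3 (Phase transition, informal).** *Consider the Gaussian ensemble with $\Sigma$ fixed, $k\ge d$ and $d\ll m\ll d^2$. The product $X$ of any interpolator minimizing $\operatorname{tr}H^p$ behaves as follows.*

| Exponent | Flat solution |
|---|---|
| $0<p\le1$ | $X=M$ |
| $1<p<2$ | $\lVert X-M\rVert_F=(1+o(1))\,(2\lVert\Sigma^{p-1}\rVert_F)^{\frac1{p-1}}(d/m)^{\frac{2-p}{2p-2}}$ |
| $p=2$ | $\lVert X-M/3\rVert_F\to0$ |
| $2<p<\infty$ | $\lVert X\rVert_F\to0$ |

*For $p\geq1$, the limits $M$, $M/3$ and $0$ persist when noisy observations are interpolated.*

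Section 6 treats products of $\ell$ matrices and arbitrary unitarily invariant norms. Let $\omega(n)$ be the norm of a rank-$n$ orthogonal projector, and set
$$\Lambda=\left[\Big(\frac{\omega(m)}{\omega(rd)}\Big)^{2}\frac{rd}{m}\ \Big(\frac{\omega(m)}{\omega(r^2)}\cdot\frac rd\Big)^{\ell-2}\right]^{\frac1{2\ell-2}}. \tag{2}$$

**Theorem 1.4 (All norms and all depths, informal).** *For the Gaussian ensemble and well-conditioned $M$, flat solutions have vanishing relative error if $\Lambda\to\infty$. They do no better than the zero matrix if $\Lambda\to0$. For the Schatten $p$-norm with $1\le p<2$, the transition occurs at*
$$m_*=rd\,(d/r)^{\frac{(p-1)(\ell-2)}{\ell-p}}. \tag{3}$$

The authors of [6] suspected that depth harms flat solutions, whereas [7] showed that the trace keeps its linear sample complexity in deep matrix factorization. By (3), depth is harmful for every $p\in(1,2)$, and the trace is the exception.

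**Notation.** Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order and padded with zeros. We set $\tau_j(Z)=\sum_{i>j}\sigma_i(Z)$. Projectors are orthogonal, and $c,C>0$ are numerical constants. The *balanced factorization* of a matrix with singular value decomposition $U'\Sigma'V'^\top$ is $(U'\Sigma'^{1/2},V'\Sigma'^{1/2})$.

We use standard eigenvalue inequalities from [2]. We also use that for $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+v$ of $\sqrt N$ with probability at least $1-2e^{-v^2/2}$ [19].

## 2 The Hessian as a Gram matrix

This section replaces $H$ by an $m\times m$ matrix that can be compared across widths. For positive semidefinite $P=\sum_ax_ax_a^\top$ and $Q=\sum_by_by_b^\top$, define
$$G(P,Q)=\mathcal A\circ(Z\mapsto PZQ)\circ\mathcal A^*=\sum_{a,b}\mathcal A(x_ay_b^\top)\,\mathcal A(x_ay_b^\top)^\top. \tag{4}$$
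This matrix is positive semidefinite and has rank at most $\operatorname{rank}P\cdot\operatorname{rank}Q$. It is linear and monotone in each argument. Put
$$K(L,R)=G(LL^\top,I)+G(I,RR^\top).$$

At an interpolator, $H=\mathcal J^*\mathcal J$, where $\mathcal J(\dot L,\dot R)=\mathcal A(L\dot R^\top+\dot LR^\top)$. Since $\mathcal J\mathcal J^*=K(L,R)$, the matrices $H$ and $K$ have the same nonzero eigenvalues.

Concatenating the columns of two factorizations adds their products and adds their matrices $K$. The next lemma removes the surplus columns afterwards.

**Lemma 2.1 (Pruning).** *If $LR^\top$ has rank $j$, then there is a matrix $O$ with $j$ orthonormal columns such that $(LO)(RO)^\top=LR^\top$. Moreover, $K(LO,RO)\preceq K(L,R)$.*

*Proof.* Let $\Pi$ project onto the range of $R^\top$. Then $L\Pi$ has the same range as $LR^\top$, and hence rank $j$. Let the columns of $O$ be an orthonormal basis for the range of $\Pi L^\top$. We have $LOO^\top=L\Pi OO^\top=L\Pi$, so $LOO^\top R^\top=LR^\top$. The last claim follows from $OO^\top\preceq I$. ∎

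**Definition 2.2 (Regular maps).** The map $\mathcal A$ is *$(n,\alpha,\beta)$-regular*, where $0<\alpha\le\beta$, if the following hold.

1. Some seminorm $|\cdot|\le\|\cdot\|_2$ satisfies $\alpha\|Z\|_F\le|\mathcal A(Z)|\le\beta\|Z\|_F$ whenever $\operatorname{rank}Z\le n$.
2. For all $P\succeq0$, both $\operatorname{tr}G(P,I)$ and $\operatorname{tr}G(I,P)$ are at most $\beta^2d\operatorname{tr}P$.

We write $\rho=\beta/\alpha$.

For the Gaussian ensemble and each $\delta\in(0,1)$, there is $c_\delta>0$ such that
$$(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le(1+\delta)\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\le c_\delta m/d, \tag{5}$$
with probability at least $1-Ce^{-c_\delta m}$ [5, Theorem 2.3]. With $\delta=1/2$ and $m\ge Crd$, equations (4) and (5) give
$$\tfrac12\operatorname{tr}P\operatorname{tr}Q\le\operatorname{tr}G(P,Q)\le\tfrac32\operatorname{tr}P\operatorname{tr}Q,\qquad \|G(P,Q)\|_{\rm op}\le\tfrac32\|P\|_{\rm op}\|Q\|_{\rm op}, \tag{6}$$
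where the last bound requires $P$ or $Q$ to have rank at most $r$. In particular, the ensemble is $(cm/d,\alpha,\beta)$-regular for numerical constants $\alpha,\beta$.

The bilinear ensemble is regular in the same sense with probability at least $1-Ce^{-cd}$, provided $m\ge Cd$ and $\log m\le cd$. Condition 1, with $|\cdot|=m^{-1/2}\|\cdot\|_1$, is [4, Theorem 2.2]. Condition 2 is the bound on the rescaling matrices in [6, Section 4].

## 3 Outliers and bulk of the Hessian spectrum

We first prove a deterministic form of (1), and then show that it cannot be improved.

### 3.1 A lower bound for all interpolators

**Theorem 3.1 (Outliers and bulk).** *Let $\mathcal A$ be $(5s,\alpha,\beta)$-regular for an integer $s\ge r$. For $(L,R)\in\mathcal S$, set $t=\|X-M\|_F$ and $u=\alpha^2t/(3\rho\sqrt s)$. Then:*

- *(a) $\lambda_i(H)\ge\alpha^2\sigma_j(X)$ whenever $j\le s$ and $i\le jd/2$;*
- *(b) $\sum_i\min\{\lambda_i(H),u\}\ge sdu$;*
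- *(c) $\lambda_i(H)\ge\frac{sd}{2m}u$ whenever $i\le sd/2$.*

Taking $s=\lfloor cm/d\rfloor$ in (a) and (c) gives (1). The proof begins with the usual block decomposition from compressed sensing [14].

**Lemma 3.2 (Error forces a heavy tail).** *If $\mathcal A$ is $(2j+r,\alpha,\beta)$-regular and $\mathcal A(X)=b$, then $\|X-M\|_F\le2\rho\,\tau_j(X)/\sqrt j$.*

*Proof.* Write $X=X'+\sum_iB_i$. Here $X'$ contains the first $2j$ singular components, and each $B_i$ contains the next $j$. The Frobenius norm of $B_i$ is at most $j^{-1/2}$ times the sum of the preceding $j$ singular values. Hence $\sum_i\|B_i\|_F\le\tau_j(X)/\sqrt j$.

Since $\mathcal A(X'-M)=-\sum_i\mathcal A(B_i)$, regularity gives $\|X'-M\|_F\le\rho\sum_i\|B_i\|_F$. The triangle inequality completes the proof. ∎

*Proof of Theorem 3.1.* Put $P=LL^\top$ and $Q=RR^\top$. We use the following observation twice. If $\mathcal P$ projects onto a subspace consisting of matrices of rank at most $s$, then $\mathcal A\mathcal P\mathcal A^*$ has $\operatorname{rank}\mathcal P$ eigenvalues of size at least $\alpha^2$.

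(a) Assume $\theta=\sigma_j(X)>0$. Let $P$ and $Q$ have $n_1$ and $n_2$ eigenvalues of size at least $\theta$, respectively. Then
$$\sigma_{n_1+n_2+1}(X)\le\sigma_{n_1+1}(L)\,\sigma_{n_2+1}(R)<\theta,$$
so $n_1+n_2\ge j$. We may therefore choose projectors $\Pi,\Pi'$ whose ranks sum to $j$, with $\theta\Pi\preceq P$ and $\theta\Pi'\preceq Q$.

The map $Z\mapsto\Pi Z+Z\Pi'$ is a sum of two commuting projectors, so it dominates the projector onto the sum of their ranges. That subspace has dimension at least $jd-j^2/4\ge jd/2$, and its elements have rank at most $j$. The observation gives the claim.

(b) Assume $t>0$ and now set $\theta=u/\alpha^2$. The inequality $\sigma_{2i-1}(X)\le\sigma_i(L)\sigma_i(R)$ yields $\tau_{2s}(X)\le\tau_s(P)+\tau_s(Q)$. By Lemma 3.2 with $j=2s$, one of these two terms is at least $s\theta$. By symmetry, suppose that $\tau_s(P)\ge s\theta$.

Truncate the eigenvalues of $P$ at $\theta$. The result has trace at least $s\theta$: either $\lambda_s(P)\ge\theta$, or the tail is unchanged. After scaling down, we obtain $P'$ with
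$$\theta P'\preceq P,\qquad 0\preceq P'\preceq I,\qquad\operatorname{tr}P'=s.$$
Such a matrix is a convex combination of rank-$s$ projectors $\Pi$.

The function $h(K)=\sum_i\min\{\lambda_i(K),u\}$ is concave and monotone. By the observation, $h(\theta G(\Pi,I))\ge sdu$ for every such $\Pi$. Therefore $h(K)\ge h(\theta G(P',I))\ge sdu$.

(c) Assume $u>0$, and suppose that exactly $n$ eigenvalues exceed $sdu/(2m)$. At most $m$ eigenvalues are nonzero, so (b) gives $sdu\le nu+sdu/2$. Thus $n\ge sd/2$. ∎

Part (a), read as a statement about $K(L,R)$, did not use interpolation.

### 3.2 The bound is attained

The next lemma fits a residual by a matrix whose singular values are all small. It is an operator norm analogue of the quotient property in compressed sensing [20].

**Lemma 3.3 (Memorization).** *Let $\mathcal A$ be Gaussian with $d\le m\le0.99d^2$, and fix a matrix $E$. With probability at least $1-Ce^{-cd}$, we have $\|\mathcal A\|_{\rm op}^2\le9d^2/m$, and there is $Z$ with*
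$$\mathcal A(Z)=\mathcal A(E),\qquad\langle Z,E\rangle=0,\qquad\|Z\|_{\rm op}\le C\sqrt m\,d^{-3/2}\|E\|_F .$$

*Proof.* Assume $E\neq0$, and let $\mathcal B$ be the restriction of $\mathcal A$ to $E^\perp$. It is independent of $\mathcal A(E)$. Put $Z=\mathcal B^\dagger\mathcal A(E)$.

The Gaussian singular value bounds give the estimate on $\|\mathcal A\|_{\rm op}$. They also give $\sigma_m(\mathcal B)\ge cd/\sqrt m$ and $\|\mathcal A(E)\|_2\le2\|E\|_F$. Hence $\|Z\|_F\le C\sqrt m\,\|E\|_F/d$.

By rotation invariance, $Z$ has the direction of a standard Gaussian matrix projected onto $E^\perp$. With the stated probability, that matrix has operator norm at most $4\sqrt d$ and Frobenius norm at least $d/2$. Thus $\|Z\|_{\rm op}\le8\|Z\|_F/\sqrt d$. ∎

**Theorem 3.4 (Attainment).** *Let $\mathcal A$ be Gaussian with $Crd\le m\le0.99d^2$, let $k\ge d$, and fix $Y$ of rank at most $r$. With probability at least $1-Ce^{-cd}$, some interpolator satisfies $\|X-Y\|_{\rm op}\le C\sqrt{d/m}\,\|M-Y\|_F$ and*
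$$\lambda_i(H)\le C\Big(\sigma_{\lceil i/(2d)\rceil}(X)+\sqrt{d/m}\,\|X-M\|_F\Big)\qquad\text{for all }i.$$

*Proof.* Apply Lemma 3.3 to $E=M-Y$ and put $X=Y+Z$. Since $\langle Z,E\rangle=0$, we have $\|X-M\|_F\ge\|E\|_F$. Let $K_Y$ and $K_Z$ come from the balanced factorizations of $Y$ and $Z$. Concatenating and pruning produces an interpolator with $K\preceq K_Y+K_Z$.

Both $\|Z\|_{\rm op}$ and $\|K_Z\|_{\rm op}\le2\|\mathcal A\|_{\rm op}^2\|Z\|_{\rm op}$ are at most $C\sqrt{d/m}\,\|E\|_F$. The first $j-1$ singular components of $Y$ contribute rank at most $2(j-1)d$ to $K_Y$. By (6), the remaining components contribute norm at most $3\sigma_j(Y)\le3\sigma_j(X)+3\|Z\|_{\rm op}$. Now take $j=\lceil i/(2d)\rceil$. ∎

## 4 Exact recovery for concave measures

Call $\varphi\colon[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing, subadditive, and zero exactly at the origin. Every increasing concave function with $\varphi(0)=0$ is admissible. Examples are $\log(1+x/\varepsilon)$, the soft rank $x/(x+\varepsilon)$, and $x^p$ for $0<p\le1$.

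These measures do not reduce to a nuclear norm. We instead repair an incorrect interpolator directly, and show that the repair costs less than the bulk it removes.

### 4.1 Matrix and bilinear sensing

**Theorem 4.1 (Exact recovery).** *Let $\mathcal A$ be $(n,\alpha,\beta)$-regular with $n\ge1000\rho^6r$. For every interpolator with $X\ne M$, there is a width-$r$ factorization of $M$ whose Hessian $H_0$ satisfies*
$$\operatorname{tr}\varphi(H_0)<\operatorname{tr}\varphi(H)\qquad\text{for every admissible }\varphi .$$
*In particular, every minimizer of $\operatorname{tr}\varphi(H)$ over $\mathcal S$ has $X=M$.*

Both ensembles satisfy the hypothesis once $m\ge Crd$, under the conditions of Section 2. The constant depends on neither $\varphi$ nor the condition number of $M$. Minimizers exist whenever $\varphi$ is continuous and unbounded, since $\operatorname{tr}K\ge\alpha^2d(\|L\|_F^2+\|R\|_F^2)$.

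*Proof.* Take $s=\lceil169\rho^6r\rceil$, and let $t,u>0$ be as in Theorem 3.1. Write $K=K(L,R)$.

*The repair.* Let $(F,F')$ be the balanced factorization of $M-X$. Then $([L,F],[R,F'])$ factorizes $M$. Prune it to width $r$ using the matrix $O$ of Lemma 2.1, and call the resulting Gram matrix $K_0$. Its rank is at most $N=2rd$.

Let $O_2$ be the block of rows of $O$ corresponding to $F$, and let $\Pi$ project onto the range of $O_2$. Then $\operatorname{rank}\Pi\le r$ and $OO^\top\preceq\operatorname{diag}(I,\Pi)$. Consequently,
$$K_0\preceq K+\Delta,\qquad\Delta=K(F\Pi,F'\Pi).$$
Both $\|F\Pi\|_F^2$ and $\|F'\Pi\|_F^2$ are at most $\sum_{j\le r}\sigma_j(M-X)\le\sqrt r\,t$. Hence
$$\operatorname{tr}\Delta\le2\beta^2d\sqrt r\,t=6\rho^3d\sqrt{rs}\;u.$$

*The comparison.* Admissibility gives $\varphi(x)\le\lceil x/y\rceil\varphi(y)$ for $y>0$. It follows that
$$\frac{\min\{x,u\}}{2u}\,\varphi(u)\le\varphi(x)\le\Big(1+\frac xu\Big)\varphi(u).$$
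The increments $\lambda_i(K+\Delta)-\lambda_i(K)$ are nonnegative and sum to $\operatorname{tr}\Delta$. Subadditivity therefore yields
$$\operatorname{tr}\varphi(K_0)\le\sum_{i\le N}\varphi(\lambda_i(K))+\big(N+6\rho^3d\sqrt{rs}\big)\varphi(u).$$
On the other hand, Theorem 3.1(b) gives
$$\sum_{i>N}\varphi(\lambda_i(K))\ge\tfrac12(sd-N)\,\varphi(u).$$
The conclusion follows if $s>6r+12\rho^3\sqrt{rs}$, which holds because $\sqrt{s/r}\ge13\rho^3$. ∎

### 4.2 Neural networks with quadratic activations

Now let $M$ be symmetric, with $r_1$ positive and $r_2$ negative eigenvalues. Let $A_i=x_ix_i^\top$ for independent $x_i\sim N(0,I_d)$. A network with hidden weights $W$ and fixed output signs computes $x^\top Xx$, where
$$X=WJW^\top,\qquad J=\operatorname{diag}(I_{k_1},-I_{k_2}),\qquad k_i\ge r_i.$$
The loss is $\frac12\|\mathcal A(X-M)\|_2^2$, and $H$ is its Hessian in $W$.

**Theorem 4.2 (Quadratic networks).** *Suppose $m\ge Crd$ and $\log m\le cd$. With probability at least $1-Ce^{-cd}$, every interpolator satisfies $\lambda_i(H)\ge c\sqrt{d/m}\,\|X-M\|_F$ for $i\le cm$, and the conclusion of Theorem 4.1 holds.*

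*Proof.* Here $K=4G(P,I)$ with $P=WW^\top$. Differences of consecutive measurements of a symmetric matrix form a bilinear ensemble. As shown in [6, Section 7], Definition 2.2 therefore holds for symmetric $Z$, with $n=cm/d$, numerical $\alpha,\beta$, and $|y|=m^{-1/2}\sum_i|y_{2i-1}-y_{2i}|$. Take $s=\lfloor n/5\rfloor$. The preceding proofs need three changes.

First, use eigendecompositions in Lemma 3.2, so that all blocks are symmetric. Since $X=W(WJ)^\top$, we again obtain $\tau_s(P)\ge s\theta$. If $t>0$, then $\tau_{2s}(X)>0$, and so $2s<d$.

Second, for a rank-$s$ projector $\Pi$, consider the matrices $Z=\Pi Z(I-\Pi)$. They form a space of dimension $s(d-s)\ge sd/2$, on which
$$\|\mathcal A(Z)\|_2=\big\|\mathcal A\big(\tfrac12(Z+Z^\top)\big)\big\|_2\ge\alpha\|Z\|_F/\sqrt2.$$
Hence parts (b) and (c) of Theorem 3.1 hold with $sd/2$ in place of $sd$.

Third, we prune as follows. Use an eigendecomposition to write $M-X=FJ'F^\top$, with $J'$ a diagonal sign matrix. Put $\widetilde W=[W,F]$, and let $\widetilde\Pi$ project onto the range of $\widetilde W^\top$. The contraction $\widetilde\Pi\operatorname{diag}(J,J')\widetilde\Pi$ has $r_1$ positive and $r_2$ negative eigenvalues, by Sylvester's law of inertia. Let $ODO^\top$ be its compact eigendecomposition. Then $W_0=\widetilde WO|D|^{1/2}$ satisfies
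$$M=W_0\operatorname{sign}(D)W_0^\top,\qquad W_0W_0^\top\preceq\widetilde WOO^\top\widetilde W^\top.$$
As before, $K_0\preceq K+\Delta$, now with $\operatorname{tr}\Delta\le4\beta^2d\sqrt r\,t$. The comparison step applies once $s\ge Cr$. ∎

## 5 Schatten norms and the transition at the Frobenius norm

Throughout this section, $\mathcal A$ is Gaussian and $k\ge d$. We fix $r$, $\Sigma$ and $p\in[1,\infty)$, and let
$$d\to\infty,\qquad\gamma:=m/d\to\infty,\qquad m/d^2\to0.$$
We allow noisy observations $b=\mathcal A(M)+\eta g/\sqrt m$, where $\eta\ge0$ is fixed and $g\sim N(0,I_m)$ is independent of $\mathcal A$. The set $\mathcal S$ still consists of exact interpolators. It is almost surely nonempty, and minimizers of $\operatorname{tr}H^p$ exist by (6).

**Theorem 5.1 (Phase transition).** *Let $X$ be the product of any minimizer of $\operatorname{tr}H^p$ over $\mathcal S$. The following limits hold in probability.*

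- *(a) We have $\|X-a_pM\|_F\to0$, where $a_p=1$ for $p<2$, $a_2=1/3$, and $a_p=0$ for $p>2$.*
- *(b) If $\eta=0$ and $1<p<2$, then $\|(M-X)/t_p-\Theta\|_F\to0$, where*
$$t_p=\big(2\|\Sigma^{p-1}\|_F\,\gamma^{p/2-1}\big)^{\frac1{p-1}},\qquad\Theta=\frac{U\Sigma^{p-1}V^\top}{\|\Sigma^{p-1}\|_F}.$$

In particular, exact recovery fails for every $p>1$.

All estimates below hold on events of probability tending to one, uniformly over $(L,R)$. Since $\gamma\to\infty$, we may assume that (5) holds with $\delta=o(1)$ for ranks up to $5r$. Let
$$\mathcal T=\{UB^\top+B'V^\top: B,B'\in\mathbb R^{d\times r}\}$$
be the tangent space at $M$. Let $\Pi$ project $\mathbb R^m$ onto $\mathcal A(\mathcal T)$, and put $\Pi_\perp=I-\Pi$. The pinching inequality gives
$$\operatorname{tr}K^p\ge\operatorname{tr}(\Pi K\Pi)^p+\operatorname{tr}(\Pi_\perp K\Pi_\perp)^p. \tag{7}$$
The first two lemmas show that the exact bulk level needed for an error $t$ is
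$$\nu(t)=\sqrt{(t^2+\eta^2)/\gamma}.$$

### 5.1 The exact level of the bulk

**Lemma 5.2 (Lower bound).** *Every interpolator satisfies $\operatorname{tr}(\Pi_\perp K\Pi_\perp)^p\ge(1-o(1))\,m\,\nu(t)^p$, where $t=\|X-M\|_F$.*

*Proof.* We use Gordon's theorem [8]. If $\mathcal C$ is a closed subset of the unit sphere with Gaussian width $w$, and $\mathcal G$ is a standard Gaussian matrix with $m$ rows, then $\min_{z\in\mathcal C}\|\mathcal Gz\|_2\ge\sqrt{m-1}-w-v$ with probability at least $1-e^{-v^2/2}$.

Apply it to $\mathcal G(Z,y)=\sqrt m\,\mathcal A(Z)-yg$ and
$$\mathcal C=\big\{(Z,y):\|Z\|_F^2+y^2=1,\ \|Z\|_*\le(1-\varepsilon)\sqrt\gamma/2\big\}.$$
Since $\mathbb E\|A_1\|_{\rm op}\le2\sqrt d$, the width is at most $(1-\varepsilon)\sqrt m+1$. Thus $\ker\mathcal G$ misses $\mathcal C$, for a sequence $\varepsilon\to0$. The pair $(X-M,\eta)$ lies in this kernel, so
$$\|X-M\|_*\ge(1-o(1))\,m\,\nu(t)/(2d).$$
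The projection of $X-M$ onto $\mathcal T$ has nuclear norm at most $\sqrt{2r}\,t$, which is negligible. The same lower bound therefore holds for $\|L_\perp R_\perp^\top\|_*$, where $L_\perp=(I-UU^\top)L$ and $R_\perp=(I-VV^\top)R$.

For a rank-one matrix $Z$, equation (5) gives
$$\|\Pi_\perp\mathcal A(Z)\|_2=\min_{Z'\in\mathcal T}\|\mathcal A(Z-Z')\|_2\ge(1-o(1))\operatorname{dist}(Z,\mathcal T).$$
Summing the squares as in (4), we obtain
$$\operatorname{tr}(\Pi_\perp K)\ge(1-o(1))(d-r)\big(\|L_\perp\|_F^2+\|R_\perp\|_F^2\big)\ge(2-o(1))\,d\,\|L_\perp R_\perp^\top\|_*\ge(1-o(1))\,m\,\nu(t).$$
Jensen's inequality over the $m$ eigenvalues completes the proof. ∎

**Lemma 5.3 (Upper bound).** *Let $Y=U\Sigma_YV^\top$ be deterministic, and put $\nu=\nu(\|M-Y\|_F)$. Let $K_0$ come from any width-$r$ factorization of $Y$, possibly depending on the data. Then*
$$\min_{\mathcal S}\operatorname{tr}K^p\le\operatorname{tr}K_0^p+(1+o(1))\,m\nu^p+O\big(d\nu\|K_0\|_{\rm op}^{p-1}\big).$$

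*Proof.* The residual $e=b-\mathcal A(Y)$ has norm $(1+o(1))\sqrt\gamma\,\nu$. We may assume $e\ne0$. It depends only on $g$ and on the blocks $U^\top A_iV$.

Rotate $\mathbb R^m$, by a rotation depending only on $e$, so that $e$ points along the first coordinate. This preserves the spectra of all Gram matrices and the joint law of the remaining blocks of the $A_i$. Only those blocks are used below.

*Fitting the residual.* Let $n=\lceil(md^2)^{1/4}\rceil$, so that $\sqrt m\ll n\ll d$. Let $U_1\Sigma_1V_1^\top$ be the best rank-$n$ approximation of $(I-UU^\top)A_1(I-VV^\top)$. The Marchenko–Pastur law and the bound on the top singular value give $\Sigma_1=2\sqrt d\,(I+o(1))$ in operator norm.

Conditionally on $A_1$, the matrices $U_1^\top A_iV_1$ for $i\ge2$ are independent standard Gaussian matrices. Let $B$ be the projection of $I_n$ onto their span. Then $\mathbb E\|B\|_F^2=(m-1)/n=o(n)$. By rotation invariance, the trace-free part of $B$ has a uniformly distributed direction. As in Lemma 3.3, it follows that $\|B\|_{\rm op}=O(\|B\|_F/\sqrt n)=o(1)$.

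Put $Z=\zeta\,U_1(I-B)V_1^\top$. Then $\langle A_i,Z\rangle=0$ for $i\ge2$, and $\langle A_1,Z\rangle=(2+o(1))\zeta n\sqrt d$. Hence $\mathcal A(Z)=e$ for some
$$\zeta=(1+o(1))\,\frac{m\nu}{2nd}.$$

*The spectrum.* The balanced factorization of $Z$ satisfies
$$K_Z\preceq(1+o(1))\,\zeta\,\big[G(U_1U_1^\top,I)+G(I,V_1V_1^\top)\big].$$
The matrix $mG(U_1U_1^\top,I)$ is the Gram matrix of the $U_1^\top A_i$. For $i\ge2$, these are independent standard Gaussian vectors of dimension $nd\gg m$. Their Gram matrix therefore has norm $(1+o(1))nd$. Moreover, $\|U_1^\top A_1\|_F^2\le5nd$. The same statements hold for $V_1$.

By interlacing, $\lambda_2(K_Z)\le(1+o(1))\nu$. Adding the norms of the two diagonal blocks gives $\lambda_1(K_Z)\le7\nu$.

Concatenating and pruning produces an interpolator with $K\preceq K_0+K_Z$. Since $\operatorname{rank}K_0\le2rd$, Weyl's inequalities give $\lambda_i(K)\le\lambda_i(K_0)+7\nu$ for $i\le2rd+1$, and $\lambda_i(K)\le(1+o(1))\nu$ for larger $i$. Sum the $p$th powers and use $d=o(m)$. ∎

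### 5.2 Linearizing the outliers

For $p$ near one, the error $t_p$ is much smaller than the fluctuations in (5). Approximating the *value* of the objective is then not enough, so we approximate a subgradient instead.

**Lemma 5.4 (Subgradient).** *Let $p>1$. Let $Y=U\Sigma_YV^\top$ be deterministic, with $\Sigma_Y$ converging to a positive definite diagonal matrix $\Sigma_\infty$. Let $(L_0,R_0)$ minimize $\operatorname{tr}K^p$ over the width-$r$ factorizations of $Y$, and put $K_0=K(L_0,R_0)$. Then $\|K_0\|_{\rm op}=O(1)$, and there is $\Gamma$ with $\|\Gamma-U\Sigma_\infty^{p-1}V^\top\|_F=o(1)$ such that every pair $(L,R)$ satisfies*
$$\operatorname{tr}(\Pi K\Pi)^p\ge\operatorname{tr}K_0^p+2pd\,\langle\Gamma,LR^\top-Y\rangle .$$

*Proof.* **Step 1: the factors.** Every width-$r$ factorization of $Y$ has the form $(UB_1,VB_2)$ with $B_1B_2^\top=\Sigma_Y$. The operator
$$\mathcal M(Z)=UB_1B_1^\top U^\top Z+ZVB_2B_2^\top V^\top$$
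is supported on $\mathcal T$. Its nonzero eigenvalues are those of $B_1B_1^\top$ and $B_2B_2^\top$, each repeated $d-r$ times, together with their $r^2$ pairwise sums. By (5), uniformly in $(B_1,B_2)$,
$$\operatorname{tr}K^p=(1+o(1))\,d\,\big[\operatorname{tr}(B_1^\top B_1)^p+\operatorname{tr}(B_2^\top B_2)^p\big].$$

From now on, let $B_1,B_2,\mathcal M$ correspond to $(L_0,R_0)$. By the display they are bounded, and hence so is $K_0$. Every limit point of $(B_1,B_2)$ minimizes the bracket subject to $B_1B_2^\top=\Sigma_\infty$.

At such a limit point, differentiate along $(B_1T,B_2T^{-\top})$ at $T=I$, as in [6, Section 2]. This gives $(B_1^\top B_1)^p=(B_2^\top B_2)^p$, and so $B_1^\top B_1=B_2^\top B_2$. Then $(B_1B_1^\top)^2=(B_2B_2^\top)^2=\Sigma_\infty^2$. We conclude that
$$B_1B_1^\top\to\Sigma_\infty,\qquad B_2B_2^\top\to\Sigma_\infty .$$

**Step 2: rescaling matrices.** Define $D_1,D_2\succeq0$ by
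$$\operatorname{tr}\big(K_0^{p-1}G(P,I)\big)=d\langle D_1,P\rangle,\qquad\operatorname{tr}\big(K_0^{p-1}G(I,Q)\big)=d\langle D_2,Q\rangle .$$
Let $\mathcal I\colon\mathcal T\to\mathbb R^m$ be the isometry in the polar decomposition of $\mathcal A|_{\mathcal T}$. By (5), $K_0=\mathcal I(\mathcal M+o(1))\mathcal I^*$ in operator norm. Approximating $x^{p-1}$ uniformly by polynomials gives
$$K_0^{p-1}=\mathcal I(\mathcal M^{p-1}+o(1))\mathcal I^*.$$
By polarizing (5), for rank-one $Z$ the matrix $\mathcal I^*\mathcal A(Z)$ is within $o(1)\|Z\|_F$ of the projection of $Z$ onto $\mathcal T$.

Take an orthonormal basis $y_1,\dots,y_d$, of which $d-r$ vectors are orthogonal to $V$. Uniformly over unit vectors $x$, equation (4) gives
$$x^\top D_1x=\frac1d\sum_j\langle xy_j^\top,\mathcal M^{p-1}(xy_j^\top)\rangle+o(1)=x^\top(L_0L_0^\top)^{p-1}x+o(1).$$
Thus $D_1=U\Sigma_\infty^{p-1}U^\top+o(1)$ in operator norm. Likewise, $D_2=V\Sigma_\infty^{p-1}V^\top+o(1)$.

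**Step 3: the inequality.** The function $\operatorname{tr}K^p$ is convex, with gradient $pK^{p-1}$. Differentiating it along $(L_0T,R_0T^{-\top})$ gives the exact identity
$$L_0^\top D_1L_0=R_0^\top D_2R_0=:\Omega.$$
By Step 2, $\Omega=B_1^\top\Sigma_\infty^{p-1}B_1+o(1)$, so $\Omega$ has a bounded inverse. Put $\Gamma=D_1L_0\Omega^{-1}R_0^\top D_2$.

The matrices $D_1^{1/2}L_0\Omega^{-1/2}$ and $D_2^{1/2}R_0\Omega^{-1/2}$ have orthonormal columns. Therefore
$$\operatorname{tr}(K_0^{p-1}K)=d\big(\|D_1^{1/2}L\|_F^2+\|D_2^{1/2}R\|_F^2\big)\ge2d\,\langle\Gamma,LR^\top\rangle,$$
with equality at $(L_0,R_0)$. Since $K_0=\Pi K_0\Pi$, convexity gives
$$\operatorname{tr}(\Pi K\Pi)^p\ge\operatorname{tr}K_0^p+p\operatorname{tr}\big(K_0^{p-1}(K-K_0)\big),$$
and the claimed inequality follows.

Finally, $\Gamma=UB_1^{-\top}B_2^\top\Sigma_\infty^{p-1}V^\top+o(1)$ in operator norm, and $B_1^{-\top}B_2^\top=(B_1B_1^\top)^{-1}\Sigma_Y\to I$. The difference $\Gamma-U\Sigma_\infty^{p-1}V^\top$ has rank at most $2r$, so it also vanishes in Frobenius norm. ∎

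*Proof of Theorem 5.1.* Write $t=\|X-M\|_F$, and note that
$$m\,\nu(t)^p=d\,\gamma^{1-p/2}(t^2+\eta^2)^{p/2}.$$

*Part (a) for $p<2$.* Apply Lemma 5.3 to the balanced factorization of $Y=M$, for which $\operatorname{tr}K_0^p=O(d)$. Comparison with Lemma 5.2 gives $(t^2+\eta^2)^{p/2}\le\eta^p+o(1)$. Hence $t\to0$.

*Part (a) for $p>2$.* Apply Lemma 5.3 with $Y=0$ and $K_0=0$. Comparison with Lemma 5.2 gives $t\le\|M\|_F+o(1)$. We also obtain $\operatorname{tr}K^p=o(d)$, so Theorem 3.1(a) forces $\sigma_1(X)\to0$. Therefore $\langle X,M\rangle\to0$, and
$$\|X\|_F^2=t^2-\|M\|_F^2+2\langle X,M\rangle\le o(1).$$

*Part (b), and part (a) for $p=2$.* When $p=2$, define $t_2=\frac23\|M\|_F$ and $\Theta=M/\|M\|_F$. In both cases put $Y=M-t_p\Theta$. Then $\Sigma_\infty=\Sigma$ for $p<2$, and $\Sigma_\infty=\Sigma/3$ for $p=2$. The choice of $t_p$ ensures that
$$2U\Sigma_\infty^{p-1}V^\top=\gamma^{1-p/2}t_p^{p-1}\,\Theta. \tag{8}$$
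Combine (7) with the three lemmas. The term $\operatorname{tr}K_0^p$ cancels exactly, leaving
$$2pd\,\langle\Gamma,X-Y\rangle+(1-o(1))\,m\,\nu(t)^p\le(1+o(1))\,m\,\nu(t_p)^p+O(d\,\nu(t_p)).$$

Set $\Xi=(M-X)/t_p$, so that $X-Y=t_p(\Theta-\Xi)$. Divide by $d\gamma^{1-p/2}t_p^p$, which by (8) is a constant multiple of $dt_p$. We have $\nu(t_p)=o(t_p)$, and for $p=2$ the terms in $\eta^2$ cancel up to $o(1)$. The result is
$$\big(\|\Xi\|_F^p-p\|\Xi\|_F+p-1\big)+p\big(\|\Xi\|_F-\langle\Theta,\Xi\rangle\big)\le o(1)\big(1+\|\Xi\|_F^p\big).$$
Both terms on the left are nonnegative. The first forces $\|\Xi\|_F\to1$, and the second then forces $\langle\Theta,\Xi\rangle\to1$. Hence $\|\Xi-\Theta\|_F\to0$, which is the assertion in both cases. ∎

For $\eta>0$, part (a) says that flat solutions overfit benignly exactly when $p<2$. The case $p=1$ is close to the result of [23] on nuclear norm interpolation, which also rests on Gaussian comparison.

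## 6 All unitarily invariant norms and the effect of depth

We return to noiseless Gaussian measurements and let $X=W_\ell\cdots W_1$, where $\ell\ge2$ and all hidden widths are at least $d$. Now $H$ is the Hessian of $\frac12\|\mathcal A(X)-b\|_2^2$ in all the factors.

Let $\Phi$ be a unitarily invariant norm on $m\times m$ matrices, evaluated on $H$ through its $m$ largest eigenvalues. Define $\omega$ and $\Lambda$ as in (2), and put $\kappa=\sigma_1(M)/\sigma_r(M)$. To avoid questions of attainment, we treat all near-minimizers.

**Theorem 6.1 (Classification).** *Suppose $Crd\le m\le0.99d^2$. With probability at least $1-Ce^{-cd}$, the following holds simultaneously for all depths, widths and norms. Every interpolator with $\Phi(H)\le2\inf_{\mathcal S}\Phi$ satisfies*
$$1-C\kappa\sqrt\ell\,\Lambda\ \le\ \frac{\|X-M\|_F^2}{\|M\|_F^2}\ \le\ \frac{C\kappa^2}{\Lambda^2}.$$

Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I_d$. Put $P_j=W_{\ell:j+1}W_{\ell:j+1}^\top$ and $Q_j=W_{j:1}^\top W_{j:1}$. As in Section 2, $H$ has the nonzero eigenvalues of
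$$K=\sum_{j=1}^\ell G(P_j,Q_{j-1}).$$
The norm $\Phi$ is monotone on positive semidefinite matrices. If $K'\succeq0$ has rank at most $n\le m$, then
$$\frac{\omega(n)}n\operatorname{tr}K'\le\Phi(K')\le\omega(n)\|K'\|_{\rm op}, \tag{9}$$
where the left inequality follows by averaging over permutations of the eigenvalues. Set $q=2-2/\ell$ and
$$w_{\rm sig}=\omega(rd)^{2/\ell}\,\omega(r^2)^{1-2/\ell},\qquad w_{\rm err}=\frac{\omega(m)}m\,d^{2/\ell}\Big(\frac{mr}d\Big)^{q/2}.$$
A direct computation gives $\Lambda^q=w_{\rm err}/w_{\rm sig}$. The next two lemmas show that these quantities are the prices of signal and of error. We work on the event of (5) with $\delta=1/2$ and of Lemma 3.3 with $E=M$.

**Lemma 6.2 (Lower bounds).** *For an interpolator, let $t=\|X-M\|_F$ and $x=\frac1r\sum_{i\le r}\sigma_i(X)$. Then*
$$\Phi(K)\ge\tfrac\ell2\,w_{\rm err}\,(ct/\sqrt r)^q\qquad\text{and}\qquad\Phi(K)\ge\tfrac12\,w_{\rm sig}\,x^q .$$

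*Proof.* We begin with the trace estimate of [7]. For $1\le j<\ell$, we have $\operatorname{tr}P_j\operatorname{tr}Q_j\ge\|X\|_*^2$. By (6) and the arithmetic–geometric mean inequality,
$$\operatorname{tr}K\ge\tfrac12\sum_j\operatorname{tr}P_j\operatorname{tr}Q_{j-1}\ge\tfrac\ell2\,d^{2/\ell}\|X\|_*^q .$$
Lemma 3.2 gives $\|X\|_*\ge c\sqrt{m/d}\,t$. The first claim now follows from (9) with $n=m$.

For the second claim, let $\pi_j$ and $\chi_j$ be the averages of the $r$ largest eigenvalues of $P_j$ and $Q_j$. Let $U',V'$ contain the top $r$ singular vectors of $X$. Then
$$rx=\langle W_{\ell:j+1}^\top U',\,W_{j:1}V'\rangle\le r\sqrt{\pi_j\chi_j}\qquad(1\le j<\ell).$$
For $1\le j<\ell$, replace $P_j$ and $Q_j$ by their best rank-$r$ approximations. This decreases every summand of $K$. The two outer summands then have rank at most $rd$, and the inner ones have rank at most $r^2$. By (6) and (9), $2\Phi(K)$ is at least each of the $\ell$ numbers
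$$\omega(rd)\,\pi_1,\qquad\omega(r^2)\,\pi_j\chi_{j-1}\quad(1<j<\ell),\qquad\omega(rd)\,\chi_{\ell-1}.$$
Their geometric mean is at least $w_{\rm sig}x^q$. ∎

**Lemma 6.3 (Upper bounds).** *We have*
$$\inf_{\mathcal S}\Phi\le\tfrac32\ell\,w_{\rm sig}\,\sigma_1(M)^q\qquad\text{and}\qquad\inf_{\mathcal S}\Phi\le9\ell\,w_{\rm err}\,\big(C\|M\|_F/\sqrt r\big)^q .$$

*Proof.* Write $\sigma=\sigma_1(M)$. Define $z,a>0$ by $z^\ell=\sigma\,\omega(r^2)/\omega(rd)$ and $a^2z^{\ell-2}=1$. Factorize $M$ with $W_\ell=aU\Sigma^{1/2}$, $W_1=a\Sigma^{1/2}V^\top$, and inner factors $zI_r$, all padded with zeros.

By (6) and (9), each outer summand of $K$ has $\Phi$-norm at most $\frac32\omega(rd)\sigma z^{\ell-2}$. Each inner summand has $\Phi$-norm at most $\frac32\omega(r^2)\sigma^2z^{-2}$. Both quantities equal $\frac32w_{\rm sig}\sigma^q$.

For the second bound, take $Z$ from Lemma 3.3. Factorize it along its singular value decomposition so that every layer has norm $\|Z\|_{\rm op}^{1/\ell}$. Then
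$$\|K\|_{\rm op}\le\ell\,\|\mathcal A\|_{\rm op}^2\|Z\|_{\rm op}^q\le\frac{9\ell}m\,d^{2/\ell}\big(C\sqrt{m/d}\,\|M\|_F\big)^q.$$
Apply (9) with $n=m$. ∎

*Proof of Theorem 6.1.* The first bounds in the two lemmas give
$$t\le C\sqrt r\,\sigma_1(M)/\Lambda\le C\kappa\|M\|_F/\Lambda.$$
The second bounds, together with $\ell^{1/q}\le\sqrt{2\ell}$, give $x\le C\sqrt\ell\,\Lambda\|M\|_F/\sqrt r$. By von Neumann's trace inequality,
$$\langle X,M\rangle\le\sigma_1(M)\,rx\le C\kappa\sqrt\ell\,\Lambda\|M\|_F^2.$$
It remains to use $t^2\ge\|M\|_F^2-2\langle X,M\rangle$. ∎

**Corollary 6.4 (Schatten norms).** *In the setting of Theorem 6.1, fix $\ell$ and $p\in[1,\infty]$, keep $\kappa$ bounded, and let $d\to\infty$. Let $\Phi$ be the Schatten $p$-norm, and define $m_*$ by (3). With probability tending to one, the relative error of flat solutions behaves as follows.*

1. *If $1\le p<2$, it is $o(1)$ when $m/m_*\to\infty$, and at least $1-o(1)$ when $m/m_*\to0$.*
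2. *If $p=2$ and $\ell\ge3$, it is at least $1-o(1)$ when $m=o(d^2)$.*
3. *If $2<p\le\infty$, it is at least $1-o(1)$ when $m/(rd)\to\infty$.*

*Proof.* With $\omega(n)=n^{1/p}$, definition (2) reads
$$\Lambda^{2\ell-2}=\Big(\frac m{rd}\Big)^{2/p-1}\Big[\Big(\frac m{d^2}\Big)^{1/p}\Big(\frac dr\Big)^{2/p-1}\Big]^{\ell-2}.$$
For $p<2$, this equals $(m/m_*)^{\ell/p-1}$. In the other two cases it tends to zero. ∎

For example, take $r=1$ and $p=3/2$. The sample complexity is $d$ at depth two and $d^{4/3}$ at depth three, and its exponent increases to $3/2$ with the depth. For $p>2$, flat solutions do no better than the zero matrix even with $0.99d^2$ measurements.

## 7 Conclusion and discussion

Whether flat minima generalize in low-rank recovery depends on how the measure weighs the bulk of the Hessian against its outliers. At depth two, concave measures give exact recovery, and the Frobenius norm separates the consistent Schatten norms from those that learn nothing. At every depth, three values of a unitarily invariant norm determine the outcome, outside the window $\Lambda\asymp1$.

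These results concern global minimizers of flatness and square matrices. They do not assert that a particular algorithm reaches such minimizers. The negative results use centered Gaussian measurements, and some such assumption is needed: with non-centered data or ReLU features, even the largest eigenvalue can control a useful norm [13, 21]. Two natural next questions are whether (1) holds for matrix completion, and what replaces the limit $M/3$ inside the critical window at larger depth.
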